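# The Binomial Bound for Weber Problems with a Hyperplane Barrier Is Sharp in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a barrier can be crossed only at $N$ passages and that $M$ existing facilities lie beyond it. For a line barrier in the plane, Klamroth finds the best new location on the near side by solving $K=\binom{M+N-1}{N-1}$ convex subproblems. She remarks that the method extends to hyperplane barriers.

We show that in every dimension $D\ge 3$ this number cannot be lowered, not even by one, if arbitrary norms are admitted. For a suitable norm there are exactly $K$ optimal solutions. For almost every norm in the sense of Baire, and all $M$ and $N$, there is an instance in which each of the $K$ subproblems in turn holds the unique optimum as one weight varies. For the Euclidean norm, $K$ local minima occur in dimension $N$.

We also prove an unconditional lower bound for algorithms that access the norm only through a solver for unrestricted Weber Problems, and NP-hardness for one fixed, efficiently computable norm on $\mathbb R^3$.

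## 1 Introduction

A wall with a few openings turns a convex location problem into a non-convex one, because the opening that a customer uses depends on where the new facility is placed. The standard remedy is to enumerate the possible choices of openings and to solve a convex problem for each. This paper determines how long the enumeration has to be.

The classical *Weber Problem* asks for a point $X$ minimizing $\sum_m w_m\,d(X,Ex_m)$, where the $Ex_m$ are existing facilities with positive weights and $d$ is derived from a norm. If $d$ is replaced by the length $d_{\mathcal B}$ of a shortest path that respects a barrier $\mathcal B$, convexity is lost. For polygonal barriers, convex subproblems were used by Butt and Cavalier [2] and by Klamroth [8]; see [9] for an overview and [5] for recent computational work.

For a line barrier with $N$ passages and $M$ facilities on the far side, Algorithm 2 of Klamroth [7] solves

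$$K=K(M,N):=\binom{M+N-1}{N-1}$$

unrestricted Weber Problems for the near side. The closing paragraph of [7] extends the approach to a hyperplane with finitely many passages. In the classification used there, we write this problem as $1/\mathbb R^D/\mathcal B_H/d_{\mathcal B_H}/\sum$. We know of no earlier lower bound for it.

The number $K$ is an upper bound in every dimension (Theorem 1), and it is exponential when $M$ and $N$ grow together. Since only $D$ coordinates are sought, one might expect a polynomial bound for fixed $D$. We show that $K$ is the exact answer already for $D=3$.

- For $D\ge3$, the optimal values of the $K$ subproblems can be prescribed independently, up to a common shift and scale, by choosing the norm (Theorem 2). In particular, there can be exactly $K$ optimal solutions.
- For $D\ge3$ and a dense $G_\delta$ set of norms, no subproblem can be omitted from a list that does not depend on the weights. One such norm serves for all $M$ and $N$ (Theorem 3).
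- For the Euclidean norm, there can be $K$ strict local minima when $D=N$ (Theorem 4).
- In $\mathbb R^3$, an adaptive algorithm that accesses the norm only by solving subproblems needs $K-1$ of them. If it may solve arbitrary unrestricted Weber Problems, these must contain $K-1$ points in total (Theorem 5).
- For one fixed norm on $\mathbb R^3$ that can be evaluated in polynomial time, computing the optimal value to a prescribed number of bits is NP-hard (Theorem 6).

The closest earlier construction known to us is that of Icking, Klein, Lê and Ma [4]. They showed that, for suitable norms on $\mathbb R^3$, arbitrarily many spheres pass through four points. We exploit the same freedom to shape a three-dimensional unit ball, but we must also control a sum of distances and reach every assignment.

The counting argument behind Theorem 1 is known from constrained assignment problems [1] and tropical convexity [3]. Our nested scales are in the spirit of Zadeh's examples [12]. Theorem 5 uses the resisting oracle method of [11], and generic norms are understood as in [6, 10].

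## 2 General Results

Points of $\mathbb R^D$ are written as $(p,z)$ with $p\in\mathbb R^{D-1}$, and $|\cdot|$ is the Euclidean length. Let $H=\{z=0\}$, let $P_1,\dots,P_N\in H$ be the passages, and let $\mathcal B_H=H\setminus\{P_1,\dots,P_N\}$. The existing facilities $Ex^i_m$, $m=1,\dots,M^i$, lie in the interiors of $F^1=\{z\ge0\}$ and $F^2=\{z\le0\}$, respectively. A point of $H$ is counted once for each side.

Put $M=M^2$. For $X\in F^1$ the objective function is

$$f(X)=\sum_{m=1}^{M^1}w^1_m\,d(X,Ex^1_m)+\sum_{m=1}^{M}w^2_m\min_{n}\big(d(X,P_n)+d(P_n,Ex^2_m)\big),\tag{1}$$

and the formula on $F^2$ is symmetric. The set of optimal solutions is $\mathcal X^*_{\mathcal B}$.

An *assignment* is a map $\sigma:\{1,\dots,M\}\to\{1,\dots,N\}$. Taking $n=\sigma(m)$ in (1) gives a convex function $f_\sigma\ge f$, the objective of the *subproblem* $\sigma$. Up to a constant, this is an unrestricted Weber Problem. We call $\sigma$ *shortest at* $X$ if $f_\sigma(X)=f(X)$.

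The *load vector* of $\sigma$ counts the facilities sent to each passage. It lies in $\mathcal A(M,N)$, where

$$\mathcal A(k,N):=\{a\in\mathbb Z_{\ge0}^N\mid a_1+\dots+a_N=k\}.$$

Thus $|\mathcal A(M,N)|=K$. We write $\sigma_a$ for the nondecreasing assignment with load vector $a$.

Algorithm 2 of [7] uses the order of the passages along the barrier, which is not available for $D\ge3$. Its count nevertheless remains valid.

**Theorem 1** *For every $D$ and every norm there are $K$ assignments $\pi_a$, $a\in\mathcal A(M,N)$, independent of the weights, such that $f=\min_a f_{\pi_a}$ on $F^1$. Consequently $f$ has at most $K$ strict local minima in the interior of $F^1$.*

**Proof:** Let $\pi_a$ minimize $\sum_m d(P_{\pi(m)},Ex^2_m)$ among all assignments $\pi$ with load vector $a$. This is a transportation problem.

Let $\sigma$ be shortest at $X$, with load vector $a$. The sums $\sum_m d(X,P_{\sigma(m)})$ and $\sum_m d(X,P_{\pi_a(m)})$ are equal. Hence the total unweighted length of the $M$ routes is no larger under $\pi_a$ than under $\sigma$. Every route under $\sigma$ is shortest, so the same holds under $\pi_a$.

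If $X$ is a strict local minimum of $f$, it is also one of the convex function $f_{\pi_a}\ge f$, and so it is the only minimizer of $f_{\pi_a}$. □

The lower bounds rest on two lemmas. The first makes all $K$ assignments optimal in a problem with one variable. Fix $M\ge1$ and put

$$L=2M+1,\qquad \varepsilon=\frac1{8L^2},\qquad b_m=2m-\tfrac12,\qquad c^N_{mn}=b_m\sum_{l=0}^{N-n-1}\varepsilon^l .$$

Then $0\le c^N_{mn}\le L$ and $c^N_{mN}=0$. For $n<N$ we have $c^N_{mn}=b_m+\varepsilon c^{N-1}_{mn}$.

The *tent* of an interval is the function that is $1$ at its midpoint, $0$ at its endpoints and outside it, and affine on both halves.

**Lemma 1** *Let $N\ge1$, $0\le k\le M$ and $J_k=[0,2k+1]$. There are pairwise disjoint closed intervals $I_a\subseteq J_k$ of positive length, $a\in\mathcal A(k,N)$, with tents $\tau_a$, and piecewise linear functions $\varphi_0,\dots,\varphi_N$ on $J_k$ with the following properties.*

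*(a) For every $\mu:\mathcal A(k,N)\to[0,1]$ put $T^\mu=\varepsilon^{N-1}\sum_a\mu(a)\tau_a$. The functions $\varphi_0-T^\mu,\varphi_1,\dots,\varphi_N$ are convex, with values in $[-L,L]$ and slopes in $[-2,2]$.*

*(b) The function*

$$G(t)=\varphi_0(t)+\sum_{m=1}^k\min_{1\le n\le N}\big(c^N_{mn}+\varphi_n(t)\big)$$

*is nonnegative on $J_k$ and vanishes on every $I_a$.*

*(c) For $t\in I_a$, the $m$-th minimum is attained only at $n=\sigma_a(m)$.*

**Proof:** We use induction on $N$, for all $k$ simultaneously. For $N=1$ take $I_{(k)}=J_k$ and $\varphi_0=\varphi_1=0$.

Let $N\ge2$. Divide $J_k$ into the *windows* $[2j,2j+1]$, $0\le j\le k$, and the *gaps* $[2m-1,2m]$, $1\le m\le k$. Gap $m$ has midpoint $b_m$. The map $s=(2j+1)(t-2j)$ takes window $j$ onto $J_j$.

For $a=(a',k-j)$ with $a'\in\mathcal A(j,N-1)$, let $I_a$ be the preimage in window $j$ of the interval $I_{a'}$ constructed for $(j,N-1)$. For $0\le n<N$, let $\chi_n$ on window $j$ be the $n$-th function constructed for $(j,N-1)$, evaluated at $s$. Interpolate $\chi_n$ affinely on the gaps. Define

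$$\alpha(t)=\frac1{2(k+1)}\sum_{m=1}^k\Big(\max\{|t-b_m|,\tfrac12\}-b_m-t\Big),$$

$$\varphi_N(t)=\alpha(t)+t,\qquad \varphi_n=\alpha+\varepsilon\chi_n\quad(0\le n<N).$$

*Property (a).* The function $\alpha$ is convex, with values in $[-k,0]$ and slopes in $[-1,0]$. At each of the points $1,\dots,2k$ its slope increases by $1/(2k+2)\ge1/(L+1)$.

Tents vanish at the ends of the windows. Hence $\varphi_0-T^\mu=\alpha+\varepsilon\chi_0^\mu$, where $\chi^\mu_0$ is built like $\chi_0$ from the functions $\varphi_0-T^{\mu(\cdot,k-j)}$ of the previous level.

Each of $\chi_0^\mu,\chi_1,\dots,\chi_{N-1}$ is convex on every window and affine on every gap. Its values lie in $[-L,L]$ and its slopes in $[-2L,2L]$. After multiplication by $\varepsilon$, its slope therefore drops by at most $4L\varepsilon=1/(2L)\le1/(L+1)$ at an integer point. This proves convexity. The bounds on values and slopes follow from those just stated.

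*Properties (b) and (c).* Let $t$ lie in window $j$. For $n<N$,

$$(c^N_{mn}+\varphi_n(t))-(c^N_{mN}+\varphi_N(t))=b_m-t+\varepsilon\big(c^{N-1}_{mn}+\chi_n(t)\big).$$

Here $|b_m-t|\ge\frac12$, while the last term has absolute value at most $2L\varepsilon<\frac12$. So the $m$-th minimum is attained only at $n=N$ if $m>j$, and only at indices $n<N$ if $m\le j$. Together with the induction hypothesis, this gives (c).

On every window, $(k+1)\alpha(t)=-\sum_{m=1}^k\min\{t,b_m\}$. Therefore

$$G(t)=\varepsilon\Big(\chi_0(t)+\sum_{m=1}^j\min_{n<N}\big(c^{N-1}_{mn}+\chi_n(t)\big)\Big).$$

This is $\varepsilon$ times the function $G$ for $(j,N-1)$, evaluated at $s$, so (b) holds on the windows. On a gap all $\varphi_n$ are affine, so $G$ is concave. It is nonnegative at both ends of the gap and hence throughout. □

The second lemma places prescribed convex functions on the meridians of a unit sphere. It is here that $D\ge3$ is needed. For $i=1,2,\dots$ put

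$$u_i=\Big(\frac{i^2-1}{i^2+1},\frac{2i}{i^2+1},0,\dots,0\Big)\in\mathbb R^{D-1},\qquad \eta_i=\frac1{160\,i^4}.$$

These unit vectors lie on a quarter circle. For $j\ne i$,

$$|u_i-u_j|=\frac{2|i-j|}{\sqrt{(i^2+1)(j^2+1)}}\ge\Big|\frac1i-\frac1j\Big|\ge\frac1{2i^2}.$$

Let $C_i$ be the set of $p\neq0$ such that one of $\pm p/|p|$ has distance less than $1/(4i^2)$ from $u_i$. The double cones $C_i$ are pairwise disjoint, and

$$|\langle u_i,p\rangle|\le(1-5\eta_i)|p|\qquad\text{for }p\notin C_i.\tag{2}$$

Call $h_i:\mathbb R\to\mathbb R$ *admissible* if it is convex and piecewise linear with finitely many breakpoints, all in $[-2,2]$, its slopes lie in $[-\eta_i,\eta_i]$, and $0\le h_i\le\eta_i$ on $[-2,2]$.

**Lemma 2** *Let $h_1,h_2,\dots$ be admissible and put $r(p,z)=\max\{|p|,|z|/2\}$. Define*

$$\nu(p,z)=\begin{cases}\max\{r(p,z),\ |s|\,(1+h_i(z/s))\}&\text{if }p\in C_i,\ s=\langle u_i,p\rangle,\\ r(p,z)&\text{if }p\text{ lies in no }C_i.\end{cases}\tag{3}$$

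*Then $\nu$ is a norm, $\nu\le2r$, and $\nu(u_i,z)=1+h_i(z)$ for $|z|\le2$.*

**Proof:** An affine piece $\beta_0+\beta_1z$ of $h_i$ satisfies $|\beta_1|\le\eta_i$ and $|\beta_0|\le3\eta_i$. Associate with it the linear form

$$\ell(p,z)=(1+\beta_0)\langle u_i,p\rangle+\beta_1z.$$

Then $|\ell|\le|\langle u_i,p\rangle|+5\eta_ir$. This is at most $2r$ everywhere, and by (2) it is at most $r$ if $p\notin C_i$.

If $p\in C_i$ and $s>0$, the maximum of the forms belonging to $h_i$ is $s(1+h_i(z/s))$, and each of them satisfies $-\ell\le|\beta_1z|\le r$. The case $s<0$ follows by symmetry.

Hence $\nu$ is the supremum of the norm $r$ and of all the functions $|\ell|$, so it is a norm with $\nu\le 2r$. The last assertion is read off from (3). □

## 3 Lower Bounds

### 3.1 Subproblems with prescribed optimal values

Let $D\ge3$. Call a norm $\|\cdot\|_0$ *flat* if $\|(p,z)\|_0=|z|$ whenever $|p|\le|z|$. An example is $\max\{|p|,|z|\}$. By convexity, a flat norm satisfies $|z|\le\|(p,z)\|_0\le|p|+|z|$ everywhere.

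Fix a flat norm, a number $\delta\in(0,1]$, integers $M,N\ge1$, and distinct indices $i_1,\dots,i_N$. Let $e=(0,1)$ and $W=5M/\delta$.

**The instance.** The passages are $P_n=(-u_{i_n},0)$. All existing facilities lie on the $z$-axis:

- $Ex^2_m=(0,z_m)$ with $z_m=-1-m/M$ has weight $1$, for $m=1,\dots,M$;
- $Ex^1_1=(0,1)$ has weight $W$;
- $Ex^1_2=(0,2)$ has weight $W+M/(1+\delta/2)$.

The segment $S$ from $Ex^1_1$ to $Ex^1_2$ is parametrized by $X(t)=(0,1+t/L)$, $0\le t\le L$. Apply Lemma 1 with $k=M$, and write $c_{mn}=c^N_{mn}$. Let $t_a$ be the midpoint of $I_a$ and put $X_a=X(t_a)$.

**The norm.** Let $\mu:\mathcal A(M,N)\to[0,1]$ be given. The functions

$$\psi_n=\varphi_n+(\varphi_0-T^\mu)/M\qquad(n=1,\dots,N)$$

are convex, with values in $[-2L,2L]$ and slopes in $[-4,4]$. Define continuous functions $g_n:\mathbb R\to\mathbb R$ by

$$g_n(1+t/L)=\psi_n(t)\quad(0\le t\le L),\qquad g_n(z_m)=c_{mn}+14Lm^2 .$$

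Interpolate affinely between consecutive points of $z_M<\dots<z_1<1$. Continue the leftmost piece to $-\infty$, and use slope $4L$ on $[2,\infty)$.

The slopes of $g_n$ are as follows:

- on $[1,2]$ they lie in $[-4L,4L]$;
- on $[z_1,1]$ the slope lies in $[-17L/2,-4L]$;
- on $[z_{m+1},z_m]$ the slope is within $LM$ of $-14LM(2m+1)$.

So $g_n$ is convex. Its slopes are at most $7L^3$ in absolute value, and $0\le g_n+2L\le7L^3$ on $[-2,2]$. With $\kappa=\min_n\eta_{i_n}/(7L^3)$, the functions

$$h_{i_n}=\kappa\,(g_n+2L)$$

are therefore admissible. Let the remaining $h_i$ be arbitrary admissible functions, and define

$$\|(p,z)\|_\mu=\|(p,z)\|_0+\delta\big(|p|+\nu(p,z)\big).\tag{4}$$

Then $\|e\|_\mu=1+\delta/2$ and $\|(p,z)\|_\mu\le4(|p|+|z|)$.

**Theorem 2** *Let $D\ge 3$ and $\rho=\delta\kappa\varepsilon^{N-1}$. There is a constant $f_0$ such that, for every $\mu:\mathcal A(M,N)\to[0,1]$, the above instance with the norm $\|\cdot\|_\mu$ has the following properties.*

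*(i) The only shortest assignment at $X_a$ is $\sigma_a$. The point $X_a$ solves subproblem $\sigma_a$, with optimal value $f_0-\rho\mu(a)$.*

*(ii) The minimum of $f$ over both half-spaces is $f_0-\rho\max\mu$. If $\max\mu>0$, then*

$$\mathcal X^*_{\mathcal B}=\{X_a\mid\mu(a)=\max\mu\}.$$

**Proof:** We have $X(t)-P_n=(u_{i_n},1+t/L)$ and $Ex^2_m-P_n=(u_{i_n},z_m)$. Flatness and Lemma 2 give

$$\begin{aligned}d(X(t),P_n)&=1+t/L+2\delta+\delta\kappa\,(\psi_n(t)+2L),\\ d(P_n,Ex^2_m)&=|z_m|+2\delta+\delta\kappa\,(c_{mn}+14Lm^2+2L).\end{aligned}\tag{5}$$

The two facilities in $F^1$ contribute $W(1+\delta/2)+M(1-t/L)$ to $f(X(t))$. The terms $t/L$ cancel in the sum, and we obtain

$$f(X(t))=f_0+\delta\kappa\,\big(G(t)-T^\mu(t)\big),\tag{6}$$

where

$$f_0=W(1+\delta/2)+2M+\sum_{m=1}^M\big(|z_m|+4\delta+\delta\kappa(4L+14Lm^2)\big).$$

By Lemma 1, for $t\in I_a$ the only shortest assignment is $\sigma_a$, and $f(X(t))=f_0-\rho\mu(a)\tau_a(t)$. On the rest of $S$ we have $f\ge f_0$.

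It remains to exclude points outside $S$. For $X=(p,z)$, let $\bar z$ be the point of $[1,2]$ nearest to $z$. Put $\bar X=(0,\bar z)$ and $\Delta=|p|+|z-\bar z|$, so that $d(X,\bar X)\le4\Delta$. Estimating the three terms of (4) separately gives

$$\begin{aligned}\Phi(X):=d(X,Ex^1_1)+d(X,Ex^1_2)&\ge(1+2|z-\bar z|)+2\delta|p|+\delta/2\\&\ge\Phi(\bar X)+2\delta\Delta .\end{aligned}$$

On $F^1$, the function $f-W\Phi$ is $2M$-Lipschitz with respect to $d$. Hence

$$f(X)\ge f(\bar X)+10M\Delta-8M\Delta=f(\bar X)+2M\Delta\qquad(X\in F^1).\tag{7}$$

The same estimate holds on all of $\mathbb R^D$ for every Weber objective that consists of $Ex^1_1$ and $Ex^1_2$, with their weights, and of passages with total weight $M$. In particular it holds for $f_{\sigma_a}$. The restriction of this convex function to $S$ has a local minimum at $X_a$, which proves (i).

If $X\in F^2$, then $\Delta\ge1$ and $f(X)\ge W\Phi(X)\ge W(1+\delta/2)+10M$. On the other hand, (5) gives $f(X(0))\le W(1+\delta/2)+9M$, and (6) gives $f(X(0))\ge f_0$. Thus

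$$f(X)\ge f_0+M\qquad(X\in F^2).\tag{8}$$

Now (ii) follows from (6), (7) and (8). □

**Corollary 1** *For $D\ge3$ and all $M,N\ge1$, there are a norm and an instance with $M^1=2$ and $M^2=M$ that has exactly $K$ optimal solutions. Its set $\mathcal X^*_{\mathcal B}$ is not a union of the solution sets of fewer than $K$ convex problems of any kind.*

**Proof:** Take $\mu\equiv1$. A convex subset of a finite set has at most one point. □

By (5), the differences $d(Ex^2_m,P_n)-d(Ex^2_m,P_{n+1})$ increase with $m$. Hence the assignments $\sigma_a$ are exactly those that Algorithm 2 of [7] enumerates, with $k_n=a_1+\dots+a_n$. All subproblems have their solutions in $S$, so they also satisfy the convex hull condition assumed there.

### 3.2 Almost all norms

The norms on $\mathbb R^D$ form a complete metric space under the distance

$$\sup_{v\ne0}\big|\log(\|v\|/\|v\|')\big|.$$

The ties in Corollary 1 need not survive a perturbation of the norm. The need for all $K$ subproblems does survive.

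**Theorem 3** *Let $D\ge3$. There is a dense $G_\delta$ set of norms on $\mathbb R^D$, all strictly convex, each of which has the following property. For all $M,N\ge1$ there are an instance with $M^1=2$, $M^2=M$ and $N$ passages, and an interval of values for the weight $w^1_2$, such that:*

*(i) for every weight in the interval, $f$ has exactly $K$ local minima in the interior of $F^1$;*

*(ii) for every $a\in\mathcal A(M,N)$, some weight in the interval makes the optimal solution unique, with $\sigma_a$ as its only shortest assignment.*

*In particular, for each of these norms the list in Theorem 1 cannot be shortened.*

**Proof:** Start with the instance of Theorem 2. Put $x_a=t_a/L\in(0,1)$ and $\mu(a)=1-x_a^2/4$. For $\lambda\in[0,2]$, increase $w^1_2$ by $\lambda\rho/(4+2\delta)$ and call the resulting objective $f_\lambda$.

The added weight is less than $1/4$. So (7) holds for $f_\lambda$ with $M\Delta$ in place of $2M\Delta$, and (8) remains true. With $x=t/L$, the quantity

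$$\frac{f_\lambda(X(t))-f_0}{\rho}-\frac\lambda4$$

equals $-\mu(a)\tau_a(t)-\lambda x/4$ on $I_a$ and is at least $-1/2$ outside the intervals.

As a function of $x$, the term $\mu(a)\tau_a$ has slopes of absolute value at least $3/2$ on $I_a$. Hence $X_a$ is a strict local minimum of $f_\lambda$. The displayed quantity there equals

$$-1+(x_a^2-\lambda x_a)/4\le-3/4.$$

For $\lambda=2x_a$, the expression $x^2-\lambda x$ is minimal only at $x=x_a$, so $X_a$ is the unique global minimum.

We can therefore choose disjoint compact convex neighbourhoods $V_a$ of the points $X_a$, in the interior of $F^1$, such that:

1. on $V_a$, the route from $Ex^2_m$ through $P_{\sigma_a(m)}$ is strictly shorter than the route through any other passage, for every $m$;
2. $f_\lambda(X_a)<\min_{\partial V_a}f_\lambda$ for every $\lambda\in[0,2]$;
3. $f_\lambda(X_a)<\inf_{X\notin V_a}f_\lambda(X)$ for some $\lambda\in[0,2]$ depending on $a$.

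Moreover, no passage is collinear with $Ex^1_1$ and $Ex^1_2$. Let $\mathcal U_{M,N}$ be the set of all norms that admit an instance, a compact interval of weights, points $X_a$ and neighbourhoods $V_a$ with these properties.

*The set $\mathcal U_{M,N}$ is open.* By compactness, the two sides of every inequality in 1–3 have a ratio bounded away from $1$. Changing the norm by a factor of at most $1+\xi$ changes all route lengths and objective values by at most that factor.

*The set $\mathcal U_{M,N}$ is dense.* Let $\|\cdot\|$ be any norm and let $\xi>0$. Rescale the coordinate $z$ so that its maximum on the unit ball is $1+\xi$. Then $\|v\|_0=\max\{\|v\|,|z|\}$ is within a factor $1+\xi$ of $\|\cdot\|$.

There is a vector $e$ with last coordinate $1$ and $\|e\|<1$, and $\|\cdot\|_0$ equals $|z|$ on a double cone around $e$. Take a basis consisting of sufficiently short vectors of $H$ together with $e$. In this basis $\|\cdot\|_0$ is flat. The norms (4) constructed above belong to $\mathcal U_{M,N}$ and tend to $\|\cdot\|_0$ as $\delta\to0$.

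The strictly convex norms also form a dense $G_\delta$ set (cf. [6]). Indeed, the strict triangle inequality on a compact set of linearly independent pairs is an open condition, and adding a small multiple of the Euclidean norm enforces it. By Baire's theorem, the strictly convex norms in $\bigcap_{M,N}\mathcal U_{M,N}$ form a dense $G_\delta$ set.

For such a norm every $f_\sigma$ is strictly convex, since its points of positive weight are not collinear. Every local minimum of $f$ in the interior of $F^1$ minimizes one of the functions $f_{\pi_a}$ of Theorem 1, so there are at most $K$ of them. By property 2 there is one in every $V_a$, which proves (i). Properties 1 and 3 give (ii). □

### 3.3 The Euclidean norm

The Euclidean norm reaches the same number of local minima if the dimension may grow with $N$. The case $N=2$ is the planar setting of Algorithm 1 in [7].

**Theorem 4** *Let $M\ge1$ and $N\ge2$. In Euclidean $\mathbb R^N$ there is an instance with $M^1=3$, $M^2=M$ and $N$ passages for which $f$ has exactly $K$ strict local minima in the interior of $F^1$.*

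**Proof:** Let $q_n\in\{0,1\}^{N-1}$ have its ones in the coordinates $j\ge n$. Let $\mathbf 1$ be the all-ones vector, $e_1$ the first unit vector, and $\theta_m=(m-\frac12)/M-\frac12$. For small $\xi>0$ take:

- the passages $P_n=(\xi q_n,0)$;
- the facilities $Ex^2_m=(-\theta_m\mathbf 1,-1/\xi)$, each with weight $1$;
- in $F^1$, the facility $(0,1/\xi)$ with weight $M$ and the two facilities $(\pm e_1,1)$ with weight $\xi$ each.

Write $X=(\xi x,z)$ with $z=1+\sqrt\xi\,y$. As $\xi\to0$, uniformly for bounded $(x,y)$,

$$\begin{aligned}d(X,P_n)&=z+\tfrac12\xi^2|x-q_n|^2+o(\xi^2),\\ d(P_n,Ex^2_m)&=\xi^{-1}+\tfrac12\xi\,\theta_m^2(N-1)+\xi^2\theta_m\langle\mathbf 1,q_n\rangle+o(\xi^2).\end{aligned}$$

The facilities in $F^1$ contribute $M(\xi^{-1}-z)+2\xi+\xi^2y^2+o(\xi^2)$. After subtraction of a constant and division by $\xi^2$, the objective therefore converges locally uniformly to

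$$y^2+\sum_{m=1}^M\min_n\Big(\tfrac12|x-q_n|^2+\theta_m\langle\mathbf 1,q_n\rangle\Big).$$

Fix $a$, put $k_j=a_1+\dots+a_j$, and let $x^a=(k_1,\dots,k_{N-1})/M$. At $x=x^a$, changing coordinate $j$ of a vector $q\in\{0,1\}^{N-1}$ from $0$ to $1$ changes the $m$-th bracket by $(m-\frac12-k_j)/M$. So the unique best vertex of the whole cube has its ones exactly where $k_j\ge m$. This vertex is $q_{\sigma_a(m)}$.

The mean of these $M$ vertices is $x^a$. Near $(x^a,0)$ the limit function is thus $y^2+\frac M2|x-x^a|^2$ plus a constant.

For small $\xi$, it follows that $f$ has a local minimum near each of these $K$ points, in a neighbourhood on which $f=f_{\sigma_a}$. The minimum is strict because $f_{\sigma_a}$ is strictly convex. By Theorem 1 there are no further strict local minima in the interior of $F^1$. □

### 3.4 Algorithms that call a Weber solver

Theorem 3 concerns lists fixed in advance. An algorithm might instead use the weights, and the solutions of earlier subproblems, to skip later ones.

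A *solver* receives finitely many weighted points. It returns one optimal location and the optimal value of the unrestricted Weber Problem. A call with two points of weight $1$ evaluates their distance. A *subproblem call* consists of the facilities in $F^1$, with their weights, and the passages, with arbitrary nonnegative weights of total $\sum_m w^2_m$.

Take the instance of Theorem 2 with $D=3$, $\delta=1$, $\|\cdot\|_0=\max\{|p|,|z|\}$, $i_n=n$ and $h_i=0$ for $i>N$. Write $\|\cdot\|_a$ for the norm (4) when $\mu$ is the indicator of $a$, and $\|\cdot\|_\emptyset$ when $\mu\equiv0$.

The algorithm knows the instance and knows that the norm is one of the $K$ norms $\|\cdot\|_a$. It learns more only from the solver, and it must work with every correct solver.

**Theorem 5** *Consider a possibly randomized algorithm that either*

*(i) makes at most $Q$ calls, all of them subproblem calls, or*

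*(ii) makes arbitrary calls containing at most $Q$ points in total.*

*For one of the $K$ norms and some correct solver, it finds an optimal location with probability at most $(Q+1)/K$. In particular, an algorithm that is always correct needs $Q\ge K-1$.*

**Proof:** For every possible call fix a *reference answer* that is correct for $\|\cdot\|_\emptyset$. Say that the call *exposes* $a$ if this answer is incorrect for $\|\cdot\|_a$. Let the solver for $\|\cdot\|_a$ give the reference answer whenever $a$ is not exposed.

*A subproblem call exposes at most one $a$.* By the remark after (7), its minimizers lie in $S$ for all the norms in question. Let $X(t^*)$ be the reference location. If $t^*\notin I_a$, then by (5) the objectives for $\|\cdot\|_\emptyset$ and $\|\cdot\|_a$ agree on $S$ near $X(t^*)$. By convexity the reference answer is then correct for $\|\cdot\|_a$.

*An arbitrary call exposes at most one $a$ per point.* Let the call have points $Y_j$, weights $w_j$ and reference location $X^*$. The subgradient optimality condition provides linear forms $\ell_j\le\|\cdot\|_\emptyset$ with

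$$\ell_j(X^*-Y_j)=\|X^*-Y_j\|_\emptyset,\qquad\sum_jw_j\ell_j=0.$$

Suppose that $\ell_j\le\|\cdot\|_a$ for all $j$. Then, for every $X$,

$$\sum_jw_j\|X-Y_j\|_a\ge\sum_jw_j\ell_j(X-Y_j)=\sum_jw_j\|X^*-Y_j\|_\emptyset .$$

Since $\|\cdot\|_a\le\|\cdot\|_\emptyset$, equality holds at $X^*$, and $a$ is not exposed. So it suffices to show that a form $\ell\le\|\cdot\|_\emptyset$ violates $\ell\le\|\cdot\|_a$ for at most one $a$.

The sets $U_a=\{v\mid\|v\|_a<\|v\|_\emptyset\}$ are open. By (3), a point $(p,z)\in U_a$ satisfies $p\in C_n$ for some $n\le N$ and $L(z/\langle u_n,p\rangle-1)\in I_a$. Hence the sets $U_a$ are pairwise disjoint. For $a\ne a'$, formula (3) also shows that $\min\{\|\cdot\|_a,\|\cdot\|_{a'}\}$ is the norm (4) for the indicator of $\{a,a'\}$. In particular, this minimum is convex.

Suppose that $\ell(v)>\|v\|_a$ and $\ell(v')>\|v'\|_{a'}$. Then $v\in U_a$ and $v'\in U_{a'}$, and $\ell$ exceeds the minimum of the two norms on the whole segment $[v,v']$. The segment is connected, so it contains a point outside $U_a\cup U_{a'}$. At that point $\ell>\|\cdot\|_\emptyset$, a contradiction.

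Now fix the random choices and run the algorithm with the reference answers, stopping it if it would exceed its budget. At most $Q$ load vectors are exposed. For every other $a$, the run under $\|\cdot\|_a$ is identical and has the same output. By Theorem 2 the unique optimum under $\|\cdot\|_a$ is $X_a$, so this output is correct for at most one such $a$.

The algorithm thus succeeds for at most $Q+1$ of the $K$ norms. Averaging over the random choices completes the proof. □

### 3.5 One fixed norm

The difficulty remains when the norm is fixed and completely known. In the next theorem all data are rational. An integer $b$, given in unary, bounds the bit length of each number, and the task is to compute the optimal value to within $2^{-b}$.

**Theorem 6** *There is a norm on $\mathbb R^3$ that can be evaluated at rational points to any number of bits in polynomial time and has the following properties.*

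*(i) The problem $1/\mathbb R^3/\mathcal B_H/d_{\mathcal B_H}/\sum$ is NP-hard, even if $M^1=2$, all existing facilities are collinear, and all weights in $F^2$ equal $1$.*

*(ii) Suppose that, for some fixed $N\ge3$ and $\gamma\in(0,1]$, such instances with $N$ passages can be solved in time $M^{N-1-\gamma}b^{O(1)}$. Then the satisfiability of a Boolean circuit $\Psi$ with $R$ inputs can be decided in time $2^{(1-\gamma/(N-1))R}\,|\Psi|^{O(1)}$.*

**Proof:** Consider any $N\ge2$ and any circuit $\Psi$ with $(N-1)k$ inputs, $k\ge1$. Its size $|\Psi|$ includes the inputs. Put $M=(N-1)(2^k-1)$.

Set $\mu(a)=1$ if $a_1,\dots,a_{N-1}<2^k$ and their $k$-bit expansions together satisfy $\Psi$. Otherwise set $\mu(a)=0$. Every input string arises from some $a\in\mathcal A(M,N)$.

Encode the triples $(\Psi,N,n)$, $1\le n\le N$, as distinct positive integers, with encoding and decoding in polynomial time. For each pair $(\Psi,N)$, use these integers as the indices $i_n$ and define $h_{i_n}$ as in Section 3.1. Put $h_i=0$ if $i$ is not a code. With $\delta=1$ and $\|\cdot\|_0=\max\{|p|,|z|\}$, formula (4) defines a single norm, and Theorem 2 applies to it for every pair $(\Psi,N)$.

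*Evaluation of the norm.* If $p=(p_1,p_2)\in C_i$, then $p_2\ne0$ and $i\le3|p|/|p_2|$. The vectors $u_i$ are ordered along a circle. Binary search therefore finds the cone containing a rational $p$, or shows that there is none, in polynomial time. By (3), it remains to approximate $|p|$ and to evaluate one function $h_i$ at a rational point.

Apart from explicit formulas, this requires values of $\varphi_n$ and $\varphi_0-T^\mu$, which we obtain from the recursion in Lemma 1. The function $\alpha$ is a sum of arithmetic progressions and has a closed form. An argument in a window causes one recursive call. An argument in a gap causes two calls, at endpoints of intervals $J_j$, and such endpoints remain endpoints at all later levels.

So each value requires at most two chains of at most $N$ calls. At the end of a chain, $\mu$ is evaluated at the load vector given by the windows visited, which takes one evaluation of $\Psi$. All numbers have polynomial length.

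*The reductions.* The instance for $(\Psi,N)$, together with $f_0$ and $\rho$, can be written down in time $M|\Psi|^{O(1)}$. Each of its numbers has $|\Psi|^{O(1)}$ bits, and $\rho\ge2^{-|\Psi|^{O(1)}}$. By Theorem 2, the optimal value is $f_0-\rho$ if $\Psi$ is satisfiable and $f_0$ otherwise. A precision $b=|\Psi|^{O(1)}$ distinguishes the two cases.

For (i), take $k=1$, so that $M=N-1$ is the number of inputs. For (ii), keep $N$ fixed and add fewer than $N-1$ unused inputs to make their number divisible by $N-1$. Then $M=O(2^{R/(N-1)})$, and the stated running time follows because $N-1-\gamma\ge1$. □

## 4 Example

We illustrate Theorem 2 for $D=3$, $M=2$, $N=3$, $\delta=1$ and $i_n=n$. Here $K=6$, $L=5$ and $\varepsilon=1/200$. The passages are

$$P_1=(0,-1,0),\qquad P_2=(-\tfrac35,-\tfrac45,0),\qquad P_3=(-\tfrac45,-\tfrac35,0).$$

The existing facilities lie on the $z$-axis at heights $-2$, $-\frac32$, $1$ and $2$, with weights $1$, $1$, $10$ and $\frac{34}3$.

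The windows $[0,1]$, $[2,3]$ and $[4,5]$ contain one, two and three intervals $I_a$, respectively. For $\mu\equiv1$, the optimal solutions are the six points in Table 1.

| load vector $a$ | passage of $Ex^2_1$ | passage of $Ex^2_2$ | $I_a$ | height of $X_a$ |
|---|---|---|---|---|
| $(0,0,2)$ | $P_3$ | $P_3$ | $[0,1]$ | $11/10$ |
| $(0,1,1)$ | $P_2$ | $P_3$ | $[2,7/3]$ | $43/30$ |
| $(1,0,1)$ | $P_1$ | $P_3$ | $[8/3,3]$ | $47/30$ |
| $(0,2,0)$ | $P_2$ | $P_2$ | $[4,21/5]$ | $91/50$ |
| $(1,1,0)$ | $P_1$ | $P_2$ | $[22/5,23/5]$ | $19/10$ |
| $(2,0,0)$ | $P_1$ | $P_1$ | $[24/5,5]$ | $99/50$ |

Table 1: The six subproblems and their solutions

As the new facility moves upwards, $Ex^2_1$ leaves $P_1$ and later returns to it. Each time a facility leaves the last passage, the construction for the remaining passages starts again. These repetitions allow one line segment to meet all $K$ assignments.

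## 5 Conclusions

In every dimension $D\ge3$, the worst-case number of convex subproblems for one side of a hyperplane barrier, taken over all norms, is exactly $\binom{M+N-1}{N-1}$. For lists that do not depend on the weights, almost every norm attains this number for all $M$ and $N$. An adaptive choice of subproblems saves at most one of them in the worst case.

The results have three limits. The norms in dimension three are constructed or generic, and we prove nothing of this kind for a given $l_p$ norm in fixed dimension. The differences between objective values are exponentially small in $N$, so the bounds concern exact or high-precision optimization. For the plane we give a lower bound only in the case $N=2$.

The norms (4) have many ridges. It would be interesting to know how many local minima can occur in $\mathbb R^3$ when the unit sphere is twice continuously differentiable and has positive curvature.

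## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[2] S.E. Butt and T.M. Cavalier. An efficient algorithm for facility location in the presence of forbidden regions. *European Journal of Operational Research*, 90:56–70, 1996.

[3] M. Develin and B. Sturmfels. Tropical convexity. *Documenta Mathematica*, 9:1–27, 2004.

[4] C. Icking, R. Klein, N.-M. Lê, and L. Ma. Convex distance functions in 3-space are different. *Fundamenta Informaticae*, 22:331–352, 1995.

[5] M. Kepalas and J. Žilinskas. Global optimization algorithm for the multi-Weber problem with polyhedral barriers. *Informatica*, 36:875–902, 2025.

[6] V. Klee. Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen*, 139:51–63, 1959.

[7] K. Klamroth. Planar location problems with line barriers. Report, Universität Kaiserslautern. Journal version: Planar Weber location problems with line barriers. *Optimization*, 49:517–527, 2001.

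[8] K. Klamroth. A reduction result for location problems with polyhedral barriers. *European Journal of Operational Research*, 130:486–497, 2001.

[9] K. Klamroth. *Single-Facility Location Problems with Barriers*. Springer, New York, 2002.

[10] J. Matoušek. The number of unit distances is almost linear for most norms. *Advances in Mathematics*, 226:2618–2628, 2011.

[11] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[12] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
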